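# On Large-Scale Multiple Testing Over Networks Under Unknown Stationary Dependence: A Complete-Class Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the best asymptotic performance of false discovery rate (FDR) control in a network when each p-value follows a mixture model and the dependence is unknown. We assume a fixed number of nodes, p-values with densities, and known null proportions. Procedures are compared by the fraction of hypotheses that they reject with probability tending to one. Under stationarity alone, every procedure with asymptotic FDR control is dominated by a randomized procedure of e-BH type whose score function is fixed in advance. Under ergodicity, greedy aggregation with a fixed interval length matches every competitor up to an arbitrarily small error. This holds uniformly over any uniformly integrable family of models, for guarantees that are stable under small $L^1$ perturbations. No procedure valid under ergodicity attains the oracle for all smooth alternatives. Under strong mixing at any unknown rate, greedy aggregation with polynomially shrinking intervals and one extra bit per node controls the FDR asymptotically and attains the oracle, at every level except the critical level of the model.

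**Index Terms.** Distributed multiple testing, asymptotic FDR control, greedy aggregation, ergodicity, strong mixing, complete class.

## I. Introduction

The false discovery rate (FDR) of Benjamini and Hochberg (BH) [1] is the standard error criterion in large-scale testing. When the hypotheses are spread over a network, it can be controlled by exchanging p-values between neighbors [2] or by forwarding short summaries of them [3].

Pournaderi and Xiang [4] went beyond the BH procedure in this setting. Extending a result of Cai and Sun [5], they characterized the optimal rejection regions of a heterogeneous network. They approximated these regions by *greedy aggregation*, which ranks intervals of p-values by their counts. For i.i.d. data, they showed that the method approaches the oracle when first the number $m$ of p-values grows and then the resolution $\epsilon$ shrinks. They recommended taking $\epsilon$ of order $m^{-1/2}$ or $m^{-1/3}$, and they noted that the convergence results behind their analysis also hold for ergodic sequences. Variants with finite-sample FDR control have since been obtained for independent null p-values [6].

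Dependence is to be expected in sensor data, and its form is rarely known. It is a particular danger for a method that learns its rejection region, since a dense interval may be either a signal or a cluster of dependent nulls. In this work, we ask which procedures are optimal when only a qualitative dependence class is known. The competitors are all procedures, including centralized and randomized ones. The answers are summarized below.

| FDR control is required for | Optimal procedures | What they learn from the data |
|---|---|---|
| all stationary sequences | fixed scores (Theorem 1) | the number of rejections |
| all ergodic sequences | greedy aggregation, fixed $\epsilon$ (Theorem 2) | finitely many interval counts |
| strongly mixing sequences | greedy aggregation, $\epsilon=m^{-\theta}$ (Theorem 4) | the oracle region |

Our contributions are fourfold. The optimality statements assume known null proportions and compare the limiting fractions of rejected hypotheses.

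First, under stationarity alone, every valid procedure is dominated, at all models simultaneously, by one that applies a prespecified score to each p-value.

Second, under ergodicity, every valid procedure has a finite resolution. On a uniformly integrable family, any guarantee that survives small perturbations of the model is matched to any accuracy by greedy aggregation with a fixed $\epsilon$, which uses $\mathcal O(\log m)$ bits.

Third, the two limits in [4] cannot be merged under ergodicity by any procedure. On a family of smooth models with oracle power close to one, the worst-case power of a valid procedure is at most that of a rule that ignores the data.

Fourth, under strong mixing the recommended choices of $\epsilon$ attain the oracle at every noncritical level, after a one-bit test at each node. No mixing rate and no smoothness are needed.

For independent data, the optimum over all procedures was determined by Nie and Wu [7]. Under weak dependence, asymptotic FDR control is known for threshold procedures [8], [9], and optimality is known for short-range dependent normal data [10] and hidden Markov models [11]. Under arbitrary dependence, valid procedures include those of [12], [13], the e-BH procedure [14], and its randomized versions [15], on which our fixed-score procedures are modeled. Every FDR procedure can be represented through e-values that depend on the whole data set [16], [17], whereas the score in Theorem 1 is a fixed function of a single p-value. The duality argument follows the approach used for merging p-values in [18].

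The negative results build on the idea of Adams and Nobel [19], who showed that densities cannot be estimated from all ergodic processes (see also [20]). Consistency results under strong mixing typically tie the smoothing parameter to a mixing rate [21], [22]. We avoid this by combining an entropy argument with a covariance inequality of Dehling and Philipp [23].

Section II gives the problem setting. Sections III, IV and V treat the three dependence classes in turn. Two technical proofs are given in the appendices.

## II. Background

### A. Problem Setting

There are $N$ nodes, with $N$ fixed. Hypothesis $t$ is observed through $X_t\in\mathcal X=\{1,\dots,N\}\times[0,1]$, which records its node and its p-value. We write $H_t=1$ if the null hypothesis is true and $H_t=0$ otherwise. An *interval* is an interval at one node, and integrals over $\mathcal X$ are Lebesgue integrals.

As in [4], a hypothesis belongs to node $i$ with probability $q^{(i)}$ and is then null with probability $r_0^{(i)}$. Put $w_i=q^{(i)}r_0^{(i)}>0$ and regard $w$ as a function on $\mathcal X$. Let $r_0=\sum_iw_i$ and $r_1=1-r_0$. The target level satisfies $0<\alpha<r_0<1$.

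**Assumption 1.** The sequence $(X_t,H_t)$ is stationary, $X_t$ has a density $g$, and for all Borel sets $\Gamma$,
$$\mathbb P(H_t=1,\ X_t\in\Gamma)=W(\Gamma):=\int_\Gamma w .$$

This assumption is in force throughout. The unknown *marginal* $g$ ranges over the set $\mathcal D$ of probability densities with $g\ge w$, and $G$ denotes the corresponding measure.

Only the law of a single pair $(X_t,H_t)$ is constrained. In particular, a label may depend on the other p-values. Our converse results refer to this model, and narrower models such as [11] can allow more discoveries.

Let $a(\ell)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by times up to $t$ and events $B$ determined by times from $t+\ell$ on. The sequence is *strongly mixing* if $a(\ell)\to0$. It is a *Bernoulli shift* if its $t$-th term is a fixed function of $(\xi_t,\xi_{t-1},\dots)$ with $\xi$ i.i.d. It has *finite range* if that function involves only finitely many terms. Finite-range sequences are strongly mixing, and all of these sequences are ergodic.

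### B. Validity, Yield and the Oracle

A procedure $\Psi$ selects, for each $m$, a possibly randomized rejection set from $X_1,\dots,X_m$. It may use $w$. Let $R$ and $V$ count its rejections and false rejections. Put $\mathsf{FDP}=V/(R\vee1)$ and $\mathsf{FDR}=\mathbb E\,\mathsf{FDP}$. The power is the expected fraction of non-nulls that are rejected.

We call $\Psi$ *valid* on a class if $\limsup_m\mathsf{FDR}\le\alpha$ for each sequence in the class. We say that $\Psi$ *yields* $\rho$ on a sequence if $\mathbb P(R\ge(\rho-\eta)m)\to1$ for every $\eta>0$. Let $y(\Psi,g)$ be the largest $\rho$ that $\Psi$ yields on every finite-range sequence with marginal $g$.

The oracle yield and its strict version are
$$D(g)=\sup\{G(\Gamma):W(\Gamma)\le\alpha G(\Gamma)\},\qquad D^\circ(g)=\sup\{G(\Gamma):W(\Gamma)<\alpha G(\Gamma)\},$$
with $\sup\varnothing=0$. Following [24], we call $\alpha_*(g)=\operatorname{ess\,inf}w/g$ the *critical level*. If $\alpha<\alpha_*$, then $D=D^\circ=0$. If $\alpha>\alpha_*$, then $D=D^\circ>0$, because Lyapunov's convexity theorem allows any feasible region to be mixed with a strictly feasible one.

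Since $r_0>\alpha$, a feasible region can be enlarged until its constraint is tight. Hence the oracle power of [4] equals $(1-\alpha)D(g)/r_1$.

Any stationary sequence $X$ with marginal $g\in\mathcal D$ can be given *canonical labels*: conditionally on $X$, the $H_t$ are independent with means $h(X_t)$, where $h=w/g$. Assumption 1 then holds. Only independent i.i.d. noise has been added, so each dependence property above is preserved.

**Lemma 1.** *Consider a sequence with marginal $g$ and canonical labels. If $\limsup_m\mathsf{FDR}\le\alpha$ and $\limsup_m\mathbb P(R\ge\rho m)=1$, then $\rho\le D(g)$.*

*Proof.* Let $\rho>0$. Choose $\lambda\ge0$ and $\Gamma$ such that $G(\Gamma)=\rho$, $h\le\lambda$ on $\Gamma$, and $h\ge\lambda$ off $\Gamma$. Given $X$ and the rejection set, the mean of $\mathsf{FDP}$ is the average of $h(X_t)$ over the rejected $t$. This is at least
$$\lambda\mathbf 1\{R\ge\rho m\}-\frac1{\rho m}\sum_{t\le m}(\lambda-h(X_t))_+ .$$
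Since $\int(\lambda-h)_+\,dG=\lambda\rho-W(\Gamma)$, we get $\limsup_m\mathsf{FDR}\ge W(\Gamma)/\rho$. Thus $\Gamma$ is feasible. ∎

### C. Greedy Aggregation

We denote the method of [4] by $\mathsf{GA}(\epsilon)$. Node $i$ has an estimate $\hat w_i>0$ and cuts $[0,1]$ into candidate intervals of length $\epsilon/\hat w_i$, discarding the remainder. The center admits intervals in decreasing order of their counts, as long as the number $M$ of admitted intervals satisfies
$$\epsilon M\le\alpha R/m. \tag{1}$$
The selected region contains the most p-values among all unions of candidates that satisfy (1). The communication cost is $\mathcal O((N+1/\epsilon)\log m)$ bits.

**Assumption 2.** $\hat w\to v$ in probability for some deterministic $v\ge w$.

Known proportions correspond to $\hat w=v=w$. Storey's estimator [8] satisfies the assumption under ergodicity. We write $D_v$, $D_v^\circ$ and $\alpha_{*,v}$ when $v$ replaces $w$ in the definitions above.

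Let $\widehat G=\frac1m\sum_t\delta_{X_t}$ and $\widehat W=\frac1m\sum_tH_t\delta_{X_t}$. Let $\Delta_m(\epsilon)$ be the supremum of $\widehat W(\Gamma)-W(\Gamma)$ over unions $\Gamma$ of at most $1/\epsilon$ intervals. By (1), $M\le1/\epsilon$ and
$$\frac{V-\alpha R}{m}\le\Delta_m(\epsilon)+\sum_i(w_i-\hat w_i)_+ . \tag{2}$$

**Lemma 2.** *Given $g$, $v$ and $\eta>0$, there is $\zeta>0$ with the following property. If $\epsilon\le\zeta$, $\max_i|\hat w_i-v_i|\le\zeta$, and $|\widehat G(I)-G(I)|\le\zeta$ for all intervals $I$, then $\mathsf{GA}(\epsilon)$ has $R/m\ge D_v^\circ(g)-\eta$.*

*Proof.* Assume $D_v^\circ(g)>0$. By approximating a Borel set, we find a finite union of intervals $\Gamma$ with $\int_\Gamma v<\alpha G(\Gamma)$ and $G(\Gamma)>D_v^\circ(g)-\eta$. The candidates contained in $\Gamma$ cover each of its components except for $\mathcal O(\zeta)$ at either end. For small $\zeta$, their union satisfies both strict inequalities with $(\hat w,\widehat G)$ in place of $(v,G)$. In particular it satisfies (1), and the claim follows. ∎

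## III. Stationary Dependence: Fixed Scores

Fix a Borel function $e\ge0$ on $\mathcal X$ and a constant $c\ge0$ such that
$$\int e\,dW+c\,r_1\le\alpha. \tag{3}$$
Write $e_t=e(X_t)$, and let $\operatorname{av}$ denote the average over $t\le m$. The *fixed-score procedure* $\mathsf{FS}(e,c)$ has three steps.

1. **Count.** Let $R$ be the largest $k\in\{1,\dots,m\}$ with $\operatorname{av}\min\{e_t,\,c+m/k\}\ge1-m^{-1/4}$. If there is none, reject nothing.
2. **Normalize.** Put $\psi_t^0=\min\{(e_t-c)_+,\,m/R\}$. Choose $\psi_t\in[0,m/R]$ with $\operatorname{av}\psi_t=1$, such that either $\psi\le\psi^0$ or $\psi\ge\psi^0$ coordinatewise.
3. **Reject.** Draw a set of exactly $R$ hypotheses that includes $t$ with probability $R\psi_t/m$, for example by systematic sampling.

For $c=0$, this is a stochastically rounded e-BH procedure in the spirit of [14], [15], with scores $e_t/\alpha$.

**Theorem 1.**

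*(a) Under (3), $\mathsf{FS}(e,c)$ has $\mathsf{FDR}\le\alpha+m^{-1/4}$ for every $m$ and every dependence structure.*

*(b) Let $\Psi$ be valid on all stationary sequences, or merely on finite mixtures of i.i.d. sequences. Then there is a single pair $(e,c)$ satisfying (3) such that, for every $g\in\mathcal D$ with $y(\Psi,g)>0$,*
$$\int\min\Big\{e,\ c+\frac1{y(\Psi,g)}\Big\}\,dG\ge1. \tag{4}$$
*Consequently, $y(\mathsf{FS}(e,c),g)\ge y(\Psi,g)$ for all $g\in\mathcal D$.*

*Proof.* (a) Let $R>0$. We have $\min\{e_t,c+m/R\}=c+\psi^0_t-(c-e_t)_+$. Step 1 and the bound $(c-e_t)_+\le c$ therefore give
$$\operatorname{av}(\psi_t+c-e_t)_+\le(1-\operatorname{av}\psi^0_t)_++\operatorname{av}(c-e_t)_+\le c+m^{-1/4}.$$
Given the data and the labels, the mean of $\mathsf{FDP}$ is thus
$$\operatorname{av}H_t\psi_t\le\operatorname{av}\big[H_te_t+(1-H_t)c\big]+m^{-1/4}.$$
The right side is nonnegative, so it is also a bound when $R=0$. Taking expectations and using (3) proves (a).

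(b) We first extract a limiting rule from $\Psi$. Fix a free ultrafilter on the positive integers. For each $g$ with $y(\Psi,g)>0$, consider i.i.d. data with density $g$. Choose positive numbers $\rho_m\uparrow y(\Psi,g)$ with $\mathbb P(R\ge\rho_mm)\to1$, and define
$$\psi_{m,g}(x)=\sum_{t\le m}\mathbb E\Big[\frac{\mathbf 1\{t\text{ rejected},\ R\ge\rho_mm\}}{R\vee 1}\ \Big|\ X_t=x\Big].$$
Then $0\le\psi_{m,g}\le1/\rho_m$ and $\int\psi_{m,g}\,dG\to1$. The weak-* limit $\psi_g$ along the ultrafilter satisfies
$$0\le\psi_g\le1/y(\Psi,g),\qquad\int\psi_g\,dG=1. \tag{5}$$

A *scenario* is a pair $(g,u)$, with $g$ as above and $u$ bounded, $0\le u\le g$. It generates i.i.d. pairs in which $X_t$ has density $g$ and $\mathbb P(H_t=1\mid X_t)=(u/g)(X_t)$. In this scenario $\mathbb E\,\mathsf{FDP}\ge\int\psi_{m,g}u$.

Take finitely many scenarios and weights $\pi_j\ge0$ with
$$\sum_j\pi_ju_j\le w,\qquad\sum_j\pi_j\Big(1-\int u_j\Big)\le r_1. \tag{6}$$
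The remaining probability $1-\sum_j\pi_j$ equals the total slack in (6). Assign it to one further i.i.d. law that carries the missing null mass $w-\sum_j\pi_ju_j$ and spreads the missing non-null mass uniformly. The resulting mixture satisfies Assumption 1. Validity of $\Psi$ gives
$$\sum_j\pi_j\int\psi_{g_j}u_j\le\alpha\quad\text{whenever (6) holds.}$$

This bounds the value of a linear program in $\pi$ with constraints in $L^\infty\times\mathbb R$. The point $\pi=0$ is strictly feasible. By the Lagrange multiplier theorem [25, Sec. 8.3], there are a positive functional $\Lambda$ on $L^\infty$ and $c\ge0$ for which the Lagrangian is at most $\alpha$ for all $\pi\ge0$. Setting $\pi=0$ gives $\Lambda(w)+cr_1\le\alpha$. Letting one weight grow gives, for every scenario,
$$\int\psi_gu\le\Lambda(u)+c\Big(1-\int u\Big). \tag{7}$$

By the Yosida–Hewitt decomposition [26], $\Lambda(u)=\int eu+\Lambda_s(u)$. Here $e\ge0$ is integrable, $\Lambda_s$ is positive, and there are sets $A_n$ of measure tending to zero with $\Lambda_s(\mathbf 1_{A_n^c})=0$. Thus (3) holds. Applying (7) to $u\mathbf 1_{A_n^c}$ and letting $n\to\infty$ shows that $\int(\psi_g+c-e)u\le c$.

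Now take $u=\min\{g,n\}\mathbf 1\{\psi_g+c>e\}$ and let $n\to\infty$. We obtain $\int(\psi_g+c-e)_+\,dG\le c$, and hence
$$\int\min\{e,\psi_g+c\}\,dG=1+c-\int(\psi_g+c-e)_+\,dG\ge1 .$$
Together with (5), this proves (4).

Finally, the integrand in (4) is bounded, so its sample average has variance $\mathcal O(1/m)$ on a finite-range sequence. By Chebyshev's inequality, $k=\lfloor y(\Psi,g)m\rfloor$ qualifies in Step 1 with probability tending to one. ∎

The budget (3) has to be divided among the possible alternatives before the data are seen. The following consequence makes this explicit.

**Corollary 1.** *Let $\Gamma_1,\dots,\Gamma_K$ be disjoint, with $W(\Gamma_j)=s$ and $0<s\le s_0:=\alpha r_1/(1-\alpha)$. Let $g_j=w\,(1+r_1\mathbf 1_{\Gamma_j}/s)$. The oracle has power one at every $g_j$, but a procedure valid on all stationary sequences has positive yield at no more than $s_0/s$ of them.*

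*Proof.* The region $\Gamma_j$ is feasible for $g_j$ and contains all non-nulls. If the yield at $g_j$ is positive, (4) gives $\int eg_j\ge1$. By (3), this forces $\int_{\Gamma_j}e\,dW\ge(1-\alpha)s/r_1=\alpha s/s_0$. These integrals sum to at most $\alpha$. ∎

For example, the $\Gamma_j$ may lie at different nodes. If $s>s_0/2$, the procedure must decide in advance which node holds the signals.

## IV. Ergodic Dependence: Fixed Resolution

### A. Main Results

Ergodicity removes the obstruction in Corollary 1.

**Proposition 1.** *Under Assumption 2, $\mathsf{GA}(\epsilon)$ with fixed $\epsilon$ is valid on all ergodic sequences.*

*Proof.* The Glivenko–Cantelli theorem holds for ergodic sequences, so $\Delta_m(\epsilon)\to0$ almost surely. By (1), $R>0$ implies $R/m\ge\epsilon/\alpha$. Hence (2) gives $\mathsf{FDP}\le\alpha+o_p(1)$. ∎

To compare this family with an arbitrary procedure, define the *stable yield*
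$$y_\delta(\Psi,g)=\inf\{y(\Psi,g'):g'\in\mathcal D,\ \|g'-g\|_1\le\delta\}.$$

**Theorem 2.** *Let $\Psi$ be valid on all ergodic sequences, or merely on Bernoulli shifts. Let $\mathcal G\subset\mathcal D$ be uniformly integrable and let $\delta,\eta\in(0,1)$. Then there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $g\in\mathcal G$, the procedure $\mathsf{GA}(\epsilon)$ with $v=w$ yields $y_\delta(\Psi,g)-\eta$ on every ergodic sequence with marginal $g$.*

The content of the theorem is that $\epsilon_0$ does not depend on $g$. The family $\mathcal G$ may contain all densities with a given $L^2$ bound, however rapidly they oscillate. No single resolution approximates the oracle on such a family, as the next result shows for every valid procedure.

**Theorem 3.** *For each $\eta>0$ there is a uniformly bounded family $\mathcal S\subset\mathcal D$ with the following properties. Its alternative densities are trigonometric polynomials, and every member has $\alpha>\alpha_*$ and oracle power at least $1-\eta$. If a procedure has $\liminf_m\mathbb P(R>0)\ge b$ on every finite-range sequence with marginal in $\mathcal S$, then on some Bernoulli shift*
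$$\limsup_m\mathsf{FDR}\ge r_0b .$$

**Remark 1.** A procedure valid under ergodicity therefore has worst-case asymptotic power at most $\alpha/r_0$ on $\mathcal S$. This is the power of rejecting everything with probability $\alpha/r_0$. On the other hand, Lemma 2 gives $b=1$ for $\mathsf{GA}(\epsilon_m)$ whenever $\epsilon_m\to0$. Every such tuning, including $m^{-1/2}$ and $m^{-1/3}$, thus has $\limsup_m\mathsf{FDR}\ge r_0$ on some ergodic sequence.

### B. Proofs

Both proofs construct one ergodic sequence that imitates different marginals at different sample sizes. A *splitting* of $g\in\mathcal D$ is a sequence of random densities $\tilde g_k\in\mathcal D$, each taking finitely many values, such that
$$\mathbb E\,\tilde g_k=g,\qquad\mathbb E\,\widetilde G_k^{\otimes n}(B)\to G^{\otimes n}(B)\quad\text{for all $n$ and all Borel }B\subset\mathcal X^n. \tag{8}$$

**Lemma 3.** *Let $T_m:\mathcal X^m\to[0,1]$ be Borel functions. Let $\tau(g')$ be the infimum of $\liminf_m\mathbb E\,T_m(X_1,\dots,X_m)$ over finite-range sequences with marginal $g'$. If $g$ has a splitting with $\liminf_k\mathbb E\,\tau(\tilde g_k)\ge b$, then some Bernoulli shift with marginal $g$ has $\limsup_m\mathbb E\,T_m\ge b$.*

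*Proof.* See Appendix A. ∎

We will use the following observation. If $g_k\to g$ weakly in $L^1$, then $G_k^{\otimes n}(B)\to G^{\otimes n}(B)$ for every Borel set $B$. Indeed, this holds for rectangles, and the product densities are uniformly integrable.

**Lemma 4.** *If $g_k\to g$ weakly in $L^1$ within $\mathcal D$, then $g$ has a splitting with $\mathbb E\|\tilde g_k-g_{J_k}\|_1\to0$ for some random indices $J_k\ge k$.*

*Proof.* Put $f_j=g_j-w$ and $f=g-w$. By Mazur's lemma, there is a finitely supported random index $J_k\ge k$ such that $\bar f=\mathbb Ef_{J_k}$ satisfies $\|\bar f-f\|_1\le1/k$. If $\bar f=f$, take $\tilde g_k=g_{J_k}$. Otherwise let $\chi=\min\{1,f/\bar f\}$, with $\chi=1$ where $\bar f=0$, and define
$$s_j=\int(1-\chi)f_j,\qquad\tilde g_k=w+\chi f_{J_k}+s_{J_k}\frac{(f-\bar f)_+}{\int(f-\bar f)_+}.$$
This density lies in $\mathcal D$. Since $\mathbb Es_{J_k}=\int(\bar f-f)_+=\int(f-\bar f)_+$, its mean is $g$. Also, $\mathbb E\|\tilde g_k-g_{J_k}\|_1\le2\,\mathbb Es_{J_k}\le1/k$. The $n$-fold products then differ by at most $n/k$ in mean $L^1$ distance, so the observation above gives (8). ∎

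*Proof of Theorem 2.* Suppose that the claim fails along $\epsilon_k\to0$ and $g_k\in\mathcal G$. By the Dunford–Pettis theorem, we may assume that $g_k\to g\in\mathcal D$ weakly in $L^1$. Then $G_k(I)\to G(I)$ uniformly over intervals.

By Lemma 2 and the Glivenko–Cantelli theorem, for large $k$ the procedure $\mathsf{GA}(\epsilon_k)$ yields $D^\circ(g)-\eta/2$ on every ergodic sequence with marginal $g_k$. The assumed failure therefore implies
$$y_\delta(\Psi,g_k)>\rho:=D^\circ(g)+\eta/2\quad\text{for all large }k. \tag{9}$$

Let $\gamma=\delta/4$ and $g_0=w/r_0$. Put $g'=(1-\gamma)g+\gamma g_0$ and $g_k'=(1-\gamma)g_k+\gamma g_0$. Then $g_k'\to g'$ weakly and $\|g'_k-g_k\|_1\le\delta/2$. By Lemma 4, $g'$ has a splitting with $\|\tilde g_k-g_{J_k}\|_1\le\delta$ with probability tending to one.

Take $T_m=\mathbb P(R\ge\rho m\mid X_1,\dots,X_m)$, computed for $\Psi$. By (9), $\mathbb E\,\tau(\tilde g_k)\to1$. Lemma 3 provides a Bernoulli shift with marginal $g'$ and $\limsup_m\mathbb P(R\ge\rho m)=1$. We give it canonical labels and apply Lemma 1 to get $\rho\le D(g')$.

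It remains to show that $D(g')\le D^\circ(g)$. Let $\Gamma$ have positive measure and be feasible for $g'$. Since $\alpha<r_0$,
$$W(\Gamma)\le\alpha(1-\gamma)G(\Gamma)+\gamma\frac{\alpha}{r_0}W(\Gamma)<\alpha(1-\gamma)G(\Gamma)+\gamma W(\Gamma).$$
Thus $W(\Gamma)<\alpha G(\Gamma)$. It follows that $G_0(\Gamma)<G(\Gamma)$, so $G'(\Gamma)\le G(\Gamma)\le D^\circ(g)$. We conclude that $\rho\le D^\circ(g)$, a contradiction. ∎

*Proof of Theorem 3.* Let
$$\kappa_B(x)=\sum_{|j|<B}\Big(1-\frac{|j|}B\Big)\cos(2\pi jx)=\frac{\sin^2(\pi Bx)}{B\sin^2(\pi x)}$$
be the Fejér kernel. Let $\mathcal S$ consist of the densities
$$g_{k,s}(i,p)=w_i\Big(1+\frac{r_1}{r_0}\kappa_B(kp+s/B)\Big),\qquad k\ge1,\quad s=0,\dots,B-1 .$$
Consider the region where $kp+s/B$ is within $B^{-1/2}$ of an integer. Its null mass is $2r_0B^{-1/2}$. Since $\kappa_B(x)\le1/(4Bx^2)$ for $|x|\le1/2$, it contains a fraction at least $1-B^{-1/2}/2$ of the non-null mass. For large $B$, it is strictly feasible and has power at least $1-\eta$.

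The average of $g_{k,s}$ over $s$ is $g_0=w/r_0$. For each $s$, the Riemann–Lebesgue lemma gives $g_{k,s}\to g_0$ weakly. A uniformly random $s$ therefore defines a splitting of $g_0$.

Apply Lemma 3 with $T_m=\mathbb P(R>0\mid X_1,\dots,X_m)$. We obtain a Bernoulli shift with marginal $g_0$ and $\limsup_m\mathbb P(R>0)\ge b$. Its canonical labels are i.i.d. with mean $r_0$ and independent of the p-values. Hence $\mathsf{FDR}=r_0\,\mathbb P(R>0)$. ∎

## V. Strong Mixing: Vanishing Resolution

### A. False Rejections at a Shrinking Resolution

Define
$$S_m=1+\sum_{0\le i\le\log_2m}a(2^i).$$
Strong mixing at any rate implies $S_m=o(\log m)$. Below, $C$ denotes an absolute constant.

**Lemma 5.** *Let $Y_t$ be a fixed function of $(X_t,H_t)$ with at most $K$ values. Let $p$ be its law and $\hat p$ the empirical law of $Y_1,\dots,Y_m$. If $m\ge2K$, then*
$$\mathbb E\,d_{\rm TV}(\hat p,p)\le C\sqrt{S_m/\log(m/K)}.$$

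*Proof.* See Appendix B. ∎

**Proposition 2.** *If $N\le1/\epsilon\le m/2$, then $\mathbb E\,\Delta_m(\epsilon)\le C\sqrt{S_m/\log(m\epsilon)}$.*

*Proof.* We may assume $m\epsilon\ge81$. Put $J=\sqrt{m/\epsilon}\ge N$ and cut node $i$ into $\lceil w_iJ\rceil$ equal cells, each of $W$-mass at most $1/J$. Let $Y_t$ be the cell of $X_t$ if $H_t=1$, and a separate symbol otherwise. There are $K\le J+N+1\le3J$ symbols.

Covering a union of at most $1/\epsilon$ intervals by cells adds $W$-mass at most $2/(\epsilon J)$. Hence
$$\Delta_m(\epsilon)\le d_{\rm TV}(\hat p,p)+2/\sqrt{m\epsilon}.$$
Since $m/K\ge\sqrt{m\epsilon}/3\ge(m\epsilon)^{1/4}$, Lemma 5 completes the proof. ∎

### B. A One-Bit Test

Together with (2), Proposition 2 bounds $V-\alpha R$ by $o_p(m)$. This does not control the FDP when $R=o(m)$. We therefore first test whether any rejections are warranted. The test asks whether the same intervals are persistently dense in two distant parts of the sample.

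Let $n=\lfloor\sqrt{m/3}\rfloor$. The two parts are the first $n^2$ and the last $n^2$ observations, each divided into $n$ consecutive blocks of length $n$. Node $i$ enumerates its dyadic intervals as $I_1,I_2,\dots$. For each part and each $j\le m$, it computes
$$A_j=\frac1n\sum_{\text{blocks }B}\min\Big\{2,\ \frac{\alpha\,\widehat G_B(I_j)}{\hat w_i|I_j|}\Big\},\qquad z_j=2^{-j}(A_j-1)_+ .$$
Here $\widehat G_B$ is the empirical measure of block $B$, and $\hat w_i$ is computed from that part alone.

Let $U$ and $U'$ be the vectors $z/\|z\|_2$ from the two parts, with $0/0=0$. The node sends $1$ if $\langle U,U'\rangle>1/2$. The procedure $\mathsf{GA}^+(\epsilon)$ runs $\mathsf{GA}(\epsilon)$ if some node sends $1$, and otherwise rejects nothing.

**Theorem 4.** *Fix $\theta\in(0,1)$. Consider any strongly mixing sequence with marginal $g\in\mathcal D$. Suppose that Assumption 2 holds and $\alpha\ne\alpha_{*,v}(g)$.*

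*(a) The procedure $\mathsf{GA}^+(m^{-\theta})$ has $\mathsf{FDP}\le\alpha+o_p(1)$, hence $\limsup_m\mathsf{FDR}\le\alpha$, and it yields $D_v(g)$.*

*(b) If $v=w$, its asymptotic power is at least the oracle power. Moreover, no procedure that is valid on the strongly mixing sequences with marginal $g$ yields more than $D(g)$ on any of them.*

*Proof.* Suppose first that $\alpha>\alpha_{*,v}$. By Lebesgue's differentiation theorem, some node $i$ has a dyadic interval $I$ with $\alpha G(I)>v_i|I|$. At this node, the $L^1$ ergodic theorem gives, for each $j$,
$$A_j\to\min\{2,\ \alpha G(I_j)/(v_i|I_j|)\}\quad\text{in probability.}$$
Since $z_j\le2^{-j}$, both $U$ and $U'$ converge in probability to the same unit vector. The node thus sends $1$ with probability tending to one.

Lemma 2 gives $R/m\ge D_v(g)-o_p(1)$, and $D_v(g)>0$. By (2) and Proposition 2, $(V-\alpha R)_+=o_p(m)$. This proves (a) in the first case.

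Now suppose that $\alpha<\alpha_{*,v}$. Then $D_v(g)=0$, and $\alpha g/v\le1-3s$ almost everywhere for some $s>0$. Fix a node and let $\widetilde A_j$ be $A_j$ with $v_i$ in place of $\hat w_i$.

We have $\mathbb E\widetilde A_j\le1-3s$. The summands of $\widetilde A_j$ lie in $[0,2]$, so nonadjacent blocks have covariance at most $4a(n)$, and
$$\operatorname{Var}\widetilde A_j\le3/n+4a(n).$$
If $\hat w_i\ge v_i/(1+s)$, then $A_j>1$ implies $\widetilde A_j>1-s$. Chebyshev's inequality now gives $\max_j\mathbb P(U_j>0)\to0$. By the Cauchy–Schwarz inequality,
$$\|\mathbb EU\|_2^2\le\sum_j\mathbb E[U_j^2]\,\mathbb P(U_j>0)\le\max_j\mathbb P(U_j>0)\to0 .$$
Lemma 6 in Appendix B gives $\mathbb E\langle U,U'\rangle\le\|\mathbb EU\|_2^2+8a(n)\to0$. The inner product is nonnegative, so with probability tending to one no node sends $1$. This completes (a).

For (b), part (a) gives $R-V\ge(1-\alpha)D(g)m-o_p(m)$, and the number of non-nulls is $r_1m+o_p(m)$. For the last claim, replace the labels by canonical ones. This preserves strong mixing and does not change the rejections of any procedure, so Lemma 1 applies. ∎

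**Remark 2.** Each model has only one critical level. If the level is drawn uniformly from $(\alpha-\eta,\alpha)$, the procedure is valid on all strongly mixing sequences without exception, and it achieves the oracle yield for level $\alpha-\eta$ and weights $v$.

## VI. Conclusion

We have identified optimal procedures for multiple testing over a network under three qualitative dependence assumptions. Stationarity alone allows only prespecified scores. Ergodicity allows learning at a fixed resolution, where greedy aggregation is nearly optimal in the sense of Theorem 2. Strong mixing allows the resolution to shrink polynomially, and greedy aggregation then attains the oracle at every noncritical level.

The optimality statements concern asymptotic yield with known null proportions, or consistently estimated ones in Theorems 2 and 4. With conservative estimates, greedy aggregation remains valid, but we have not shown that it is optimal.

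## Appendix A: Proof of Lemma 3

Let each $\xi_t$ consist of infinitely many independent uniform variables, so that every stage below can use fresh ones. A function on $\mathcal X^m$ applied to a sequence is understood to act on its first $m$ terms.

We construct finite-range sequences $X^n$ with marginal $g$ and absolutely continuous finite-dimensional laws, integers $m_1<m_2<\cdots$, and upper semicontinuous functions $0\le T'_j\le T_{m_j}$, such that
$$\mathbb E\,T'_j(X^n)>b-1/j\qquad\text{for }1\le j\le n. \tag{10}$$
Let $X^0$ be i.i.d. with density $g$, and suppose that $X^n$ has been constructed.

*Step 1: a fine partition.* Let $\mathcal P$ be a dyadic partition of $\mathcal X$ with mesh at most $2^{-n}$. Form $X'$ by redrawing each $X^n_t$ independently from $G$ conditioned on its cell. The density of $(X'_1,\dots,X'_m)$ with respect to $G^{\otimes m}$ is the conditional expectation, given $\mathcal P^m$, of the corresponding density for $X^n$. By martingale convergence in $L^1$, we can choose $\mathcal P$ so fine that $X'$ also satisfies (10).

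*Step 2: a change of marginal.* For $\tilde g\in\mathcal D$, let $d(\tilde g)$ be the total variation distance between the cell probabilities of $G$ and $\widetilde G$. Independently for each $t$, pass the cell of $X_t^n$ through a maximal coupling of these two laws. Then draw $Y_t^{\tilde g}$ from $\widetilde G$ conditioned on the resulting cell.

The sequence $Y^{\tilde g}$ has finite range and marginal $\tilde g$, and each cell changes with probability $d(\tilde g)$. For $j\le n$ and $m=m_j$, the mean $\mathbb E\,T_j'(Y^{\tilde g})$ is within $m\,d(\tilde g)$ of
$$\sum_{E\in\mathcal P^m}\mathbb P\big((X^n_1,\dots,X^n_m)\in E\big)\,\frac{\int_ET'_j\,d\widetilde G^{\otimes m}}{\widetilde G^{\otimes m}(E)}. \tag{11}$$

Now substitute the random density $\tilde g_k$. By (8) for twofold products, its cell probabilities converge in probability to those of $G$, which are positive. Thus $\mathbb E\,d(\tilde g_k)\to0$. The ratios in (11) lie in $[0,1]$, so their denominators can be replaced by $G^{\otimes m}(E)$ with vanishing mean error. Applying (8) to the numerators shows that the mean of (11) tends to $\mathbb E\,T'_j(X')$.

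Fix $k$ so large that the mixture $Y^{\tilde g_k}$ satisfies (10), $\mathbb E\,d(\tilde g_k)\le2^{-n}$, and $\mathbb E\,\tau(\tilde g_k)>b-1/(n+1)$. Since $\tilde g_k$ takes finitely many values, there is $m_{n+1}>m_n$ with
$$\mathbb E\,T_{m_{n+1}}(Y^{\tilde g_k})>b-1/(n+1). \tag{12}$$

*Step 3: slow switching.* Attach to each time $s$ an independent uniform priority and an independent copy $\omega_s$ of $\tilde g_k$. Let $\sigma(t)$ be the time of smallest priority in $\{t-Q+1,\dots,t\}$, and set
$$X_t^{n+1}=Y_t^{\omega_{\sigma(t)}}.$$
This sequence has finite range, absolutely continuous finite-dimensional laws, and marginal $\mathbb E\,\tilde g_k=g$.

For $m=m_{n+1}$, the event $\sigma(1)=\dots=\sigma(m)$ depends only on the priorities and has probability at least $(Q-m+1)/(Q+m-1)$. Given this event, the first $m$ terms have the law of the mixture. For large $Q$, the strict inequalities (10) and (12) therefore hold for $X^{n+1}$.

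By Lusin's theorem, $T_{m_{n+1}}$ is continuous on a compact set $F$ whose probability under $X^{n+1}$ is arbitrarily close to one. Then $T'_{n+1}=T_{m_{n+1}}\mathbf 1_F$ is upper semicontinuous and completes the induction.

*Step 4: the limit.* The points $X_t^n$ and $X_t^{n+1}$ share a cell of length at most $2^{-n}$, except with probability at most $2^{-n}$. By the Borel–Cantelli lemma, $X_t^n$ converges almost surely. The limit $X$ is a Bernoulli shift with marginal $g$. Upper semicontinuity and Fatou's lemma give, for every $j$,
$$\mathbb E\,T_{m_j}(X)\ge\mathbb E\,T'_j(X)\ge\limsup_n\mathbb E\,T_j'(X^n)\ge b-1/j .\qquad∎$$

## Appendix B: Proof of Lemma 5

The following inequality is due to Dehling and Philipp [23], up to the constant. Its essential feature is that it does not involve the dimension.

**Lemma 6.** *Let $U,U'$ be random vectors in the unit ball of $\mathbb R^d$, determined by times up to $t$ and from $t+\ell$ on, respectively. Then $\mathbb E\langle U,U'\rangle\le\langle\mathbb EU,\mathbb EU'\rangle+8a(\ell)$.*

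*Proof.* By approximation, assume that $U$ and $U'$ are constant on the atoms $E_j$ and $E'_k$ of finite partitions. Put $c_{jk}=\mathbb P(E_j\cap E'_k)-\mathbb P(E_j)\mathbb P(E'_k)$. For all signs $x_j,y_k$, we have $|\sum c_{jk}x_jy_k|\le4a(\ell)$. Grothendieck's inequality states that replacing the products of signs by inner products of vectors in the unit ball increases such a bound by a factor less than $2$. ∎

We first prove Lemma 5 for $m=2^L$ and $K=2^{k_0}$ with $L>k_0$. Symbols of probability zero are omitted from sums.

For a block $B$ of consecutive times, let $\mu_B$ be its empirical law. Let $U_B$ be the unit vector with coordinates $\sqrt{\mu_B(j)}$, and put $s_i=\mathbb EU_B$ for $|B|=2^i$. By concavity and stationarity, $s_i(j)$ is nondecreasing in $i$. Jensen's inequality, and the bound $\sqrt x\le x$ for nonnegative integers $x$, give
$$s_i(j)^2\le p_j\min\{1,\ 2^ip_j\}. \tag{13}$$

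Let $B,B'$ be adjacent blocks of length $2^i$, and let $\operatorname{Ent}$ denote entropy in bits. The binary entropy of $x$ is at most $2\sqrt{x(1-x)}$ [27]. Applying this in each coordinate gives
$$\operatorname{Ent}(\mu_{B\cup B'})-\tfrac12\operatorname{Ent}(\mu_B)-\tfrac12\operatorname{Ent}(\mu_{B'})\ge1-\langle U_B,U_{B'}\rangle. \tag{14}$$

Put $\ell=2^{\lfloor i/2\rfloor}$ and delete the first $\ell-1$ observations from the counts of $B'$, keeping the normalization. This decreases each coordinate of $U_{B'}$ and moves the vector by at most $\sqrt{\ell/2^i}\le2^{-i/4}$. By Lemma 6,
$$\mathbb E\langle U_B,U_{B'}\rangle\le\|s_i\|_2^2+8a(2^{\lfloor i/2\rfloor})+2^{-i/4}.$$

Take expectations in (14) and sum over $i<L$. The left side telescopes to $\mathbb E\operatorname{Ent}(\hat p)\le\operatorname{Ent}(p)$. Therefore
$$\sum_jp_j\sum_{i<L}\Big(1-\frac{s_i(j)^2}{p_j}\Big)\le\operatorname{Ent}(p)+7+16\sum_{i<L}a(2^i). \tag{15}$$

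We now show that the small scales already account for almost all of $\operatorname{Ent}(p)$. Let $t_j=\min\{\lceil\log_2(1/p_j)\rceil,k_0\}$. By (13), all terms of the inner sum are nonnegative, and those with $i<t_j$ add up to at least $t_j-2^{t_j}p_j\ge t_j-2$. By monotonicity, each term with $i\ge k_0$ is at least $1-s_L(j)^2/p_j$. Moreover,
$$\operatorname{Ent}(p)-\sum_jp_jt_j\le\sum_jp_j\Big(\log_2\frac1{Kp_j}\Big)_+\le1 .$$
Substituting these bounds in (15) gives $(L-k_0)(1-\|s_L\|_2^2)\le16S_m$.

Since $d_{\rm TV}(\hat p,p)^2\le2\big(1-\sum_j\sqrt{\hat p_jp_j}\big)$ and $\sqrt{p_j}\ge s_L(j)$, we obtain
$$\mathbb E\,d_{\rm TV}(\hat p,p)^2\le2\big(1-\|s_L\|_2^2\big)\le\frac{32S_m}{L-k_0}.$$

For general $m$ and $K$, the claim is trivial when $m/K$ is below an absolute constant. Otherwise, increase $K$ to a power of two and choose $L$ with $\sqrt{mK}/2<2^L\le\sqrt{mK}$. Divide the sample into blocks of length $2^L$. The remainder is a fraction at most $\sqrt{K/m}$ of the sample, and $L-k_0\ge\frac12\log_2(m/K)-1$. Convexity of the total variation distance completes the proof. ∎

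## References

[1] Y. Benjamini and Y. Hochberg, "Controlling the false discovery rate: A practical and powerful approach to multiple testing," *J. Roy. Statist. Soc. B*, vol. 57, 1995.

[2] A. Ramdas, J. Chen, M. Wainwright, and M. Jordan, "QuTE: Decentralized multiple testing on sensor networks with false discovery rate control," in *Proc. IEEE CDC*, 2017.

[3] M. Pournaderi and Y. Xiang, "Sample-and-forward: Communication-efficient control of the false discovery rate in networks," arXiv:2210.02555.

[4] M. Pournaderi and Y. Xiang, "On large-scale multiple testing over networks: An asymptotic approach," arXiv:2211.16059.

[5] T. T. Cai and W. Sun, "Simultaneous testing of grouped hypotheses: Finding needles in multiple haystacks," *J. Amer. Statist. Assoc.*, vol. 104, 2009.

[6] M. Pournaderi, "Finite-sample FDR control for greedy aggregation over networks," arXiv:2609.14170.

[7] Y. Nie and Y. Wu, "Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle," arXiv:2302.06809.

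[8] J. D. Storey, J. E. Taylor, and D. Siegmund, "Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach," *J. Roy. Statist. Soc. B*, vol. 66, 2004.

[9] W. B. Wu, "On false discovery control under dependence," *Ann. Statist.*, vol. 36, 2008.

[10] J. Xie, T. T. Cai, J. Maris, and H. Li, "Optimal false discovery rate control for dependent data," *Statist. Interface*, vol. 4, 2011.

[11] W. Sun and T. T. Cai, "Large-scale multiple testing under dependence," *J. Roy. Statist. Soc. B*, vol. 71, 2009.

[12] Y. Benjamini and D. Yekutieli, "The control of the false discovery rate in multiple testing under dependency," *Ann. Statist.*, vol. 29, 2001.

[13] G. Blanchard and E. Roquain, "Two simple sufficient conditions for FDR control," *Electron. J. Statist.*, vol. 2, 2008.

[14] R. Wang and A. Ramdas, "False discovery rate control with e-values," *J. Roy. Statist. Soc. B*, vol. 84, 2022.

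[15] Z. Xu and A. Ramdas, "More powerful multiple testing under dependence via randomization," arXiv:2305.11126.

[16] N. Ignatiadis, R. Wang, and A. Ramdas, "Asymptotic and compound e-values: Multiple testing and empirical Bayes," arXiv:2409.19812.

[17] Z. Xu, A. Solari, L. Fischer, R. de Heide, A. Ramdas, and J. Goeman, "Bringing closure to false discovery rate control: A general principle for multiple testing," arXiv:2509.02517.

[18] V. Vovk, B. Wang, and R. Wang, "Admissible ways of merging p-values under arbitrary dependence," *Ann. Statist.*, vol. 50, 2022.

[19] T. M. Adams and A. B. Nobel, "On density estimation from ergodic processes," *Ann. Probab.*, vol. 26, 1998.

[20] A. B. Nobel, "Hypothesis testing for families of ergodic processes," *Bernoulli*, vol. 12, 2006.

[21] A. Irle, "On consistency in nonparametric estimation under mixing conditions," *J. Multivariate Anal.*, vol. 60, 1997.

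[22] I. Steinwart, D. Hush, and C. Scovel, "Learning from dependent observations," *J. Multivariate Anal.*, vol. 100, 2009.

[23] H. Dehling and W. Philipp, "Almost sure invariance principles for weakly dependent vector-valued random variables," *Ann. Probab.*, vol. 10, 1982.

[24] Z. Chi, "On the performance of FDR control: Constraints and a partial solution," *Ann. Statist.*, vol. 35, 2007.

[25] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[26] K. Yosida and E. Hewitt, "Finitely additive measures," *Trans. Amer. Math. Soc.*, vol. 72, 1952.

[27] J. Lin, "Divergence measures based on the Shannon entropy," *IEEE Trans. Inf. Theory*, vol. 37, 1991.
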